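# The two obstructions to second order conditions with one multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the constraints for which, whatever the objective, a local minimizer has a single Lagrange multiplier that makes the Hessian of the Lagrangian nonnegative on the whole critical cone. Under a local error bound, and in particular under the Mangasarian-Fromovitz condition, there are exactly two obstructions, and both are two dimensional. When the critical cone has at least three facets we also give a canonical form for the curvature of the constraints that avoid them. On the critical subspace only one obstruction remains, and it yields a necessary and sufficient version of the conjecture of Andreani, Martínez and Schuverdt.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

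where $f$ and the vector valued maps $h$ and $g$ are $C^2$ near $0\in\mathbb R^n$. We discard inactive constraints, so that $h(0)=0$ and $g(0)=0$. We identify a quadratic form with its symmetric matrix and write $Q(x)=x^TQx$ and $Q(x,y)=x^TQy$.

For $a\in\mathbb R^n$, which stands for $\nabla f(0)$, the multipliers, the critical cone and the critical subspace are

$$\Lambda(a)=\{\nu=(\lambda,\mu):\ a+Dh(0)^T\lambda+Dg(0)^T\mu=0,\ \mu\ge0\},$$

$$C(a)=\{d:\ Dh(0)d=0,\ Dg(0)d\le0,\ a^Td=0\},\qquad S=\ker Dh(0)\cap\ker Dg(0).$$

The Hessian of the Lagrangian is $\nabla^2f(0)+Q_\nu$, where

$$Q_\nu=\sum_j\lambda_j\nabla^2h_j(0)+\sum_i\mu_i\nabla^2g_i(0).$$

We use the following constraint qualification, which is weaker than that of Mangasarian and Fromovitz.

**Definition 1 (The Error Bound).** The constraints satisfy the error bound if there is $\kappa$ such that the distance from $x$ to the feasible set is at most $\kappa(\|h(x)\|+\|\max(g(x),0)\|)$ for all $x$ near $0$.

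Under the error bound, if $0$ is a local minimizer then each critical direction $d$ has a multiplier with $(\nabla^2f(0)+Q_\nu)(d)\ge0$. The textbook condition requires the same multiplier for all $d$. We ask which constraints guarantee this.

**Definition 2 (One Multiplier).** Let $\Lambda(a)\neq\emptyset$ and let $K$ be $C(a)$ or $S$. We say that *one multiplier suffices on $K$* if, for every $C^2$ function $f$ with $\nabla f(0)=a$ for which $0$ is a local minimizer of (1), there is $\nu\in\Lambda(a)$ such that $\nabla^2f(0)+Q_\nu$ is nonnegative on $K$.

The cases $K=C(a)$ and $K=S$ are the strong and the weak second order conditions. Two small examples show how they can fail under the Mangasarian-Fromovitz condition. The first is a variant of the examples of Arutyunov [6] and Anitescu [3]:

$$\text{minimize } z-\tfrac14(w_1^2+w_2^2)\quad\text{subject to}\quad \operatorname{Re}\big(e^{2\pi ij/3}(w_1+iw_2)^2\big)\le z,\quad j=0,1,2 .$$

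The constraints force $z\ge\frac12(w_1^2+w_2^2)$, but every Hessian of the Lagrangian has negative trace on $S$. The second is

$$\text{minimize } z-(w_1-w_2)^2\quad\text{subject to}\quad \pm(w_1^2-w_2^2)\le z,\quad w_1,w_2\ge0 .$$

Here no multiplier works for both edges of the critical cone. The next definition isolates what happens in each example.

**Definition 3 (Triangles and Corners).** A *triangle* in $K$ consists of $d,e\in K$ and three multipliers which maximize $Q_\nu(d)+Q_\nu(e)$ over $\Lambda(a)$ and whose forms $Q_\nu$ are affinely independent on $\operatorname{span}(d,e)$.

A *corner* in $K$ is a pair of linearly independent vectors $d,e$ such that $K\cap\operatorname{span}(d,e)=\operatorname{cone}(d,e)$ and no multiplier maximizes both $Q_\nu(d)$ and $Q_\nu(e)$.

Our main result is that nothing else can go wrong, for any number of variables and constraints.

**Theorem 1 (The Two Obstructions).** *Assume the error bound and $\Lambda(a)\ne\emptyset$, and let $K$ be $C(a)$ or $S$. One multiplier suffices on $K$ if and only if $K$ has no triangle and no corner.*

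When the critical cone has three or more facets, these conditions can be solved explicitly.

**Theorem 2 (The Canonical Form).** *Assume the error bound and $\Lambda(a)\neq\emptyset$, and suppose that $C=C(a)$ has at least three facets. One multiplier suffices on $C$ if and only if*

$$\max_{\nu\in\Lambda(a)}Q_\nu(d)=G(d)+\sum_{j=1}^s\max\{H_j(d),0\}\qquad\text{for all }d\in C, \tag{2}$$

*where $s\ge0$ and $G,H_1,\dots,H_s$ are quadratic forms on the span of $C$ such that*

- *each $H_j$ is indefinite, and is negative outside $C\cup-C$;*
- *any two of the $H_j$ have a nonzero semidefinite linear combination.*

If $C$ is pointed, the sets $\{H_j\ge0\}$ meet a cross section of $C$ in ellipsoids whose boundaries do not cross.

A subspace has no corners, and on $S$ the absence of triangles is a rank condition. Write $c=(h,g)$.

**Corollary 1 (The Exact Rank Condition).** *Assume the error bound. The weak second order condition holds for every $C^2$ objective with a local minimizer at $0$ if and only if the following is true. Let $d,e\in S$ and $u\in\mathbb R^n$ be such that the numbers*

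$$s_i=\nabla c_i(0)^Tu+d^T\nabla^2c_i(0)d+e^T\nabla^2c_i(0)e$$

*vanish for the equalities and are nonpositive for the inequalities, and let $J=\{i:s_i=0\}$. Then*

$$\operatorname{rank}\big(\nabla c_i(0)^T,\ d^T\nabla^2c_i(0)d,\ d^T\nabla^2c_i(0)e\big)_{i\in J}\ \le\ \operatorname{rank}\big(\nabla c_i(0)^T\big)_{i\in J}+1. \tag{3}$$

Most earlier work gives sufficient conditions. Baccari and Trad [7] used Yuan's Lemma [16] to treat a segment of multipliers when $K$ is a subspace or a half space. Haeser [12] extended this to Hessians spanning a space of dimension two. Andreani, Martínez and Schuverdt [2] conjectured that the weak condition holds under the Mangasarian-Fromovitz condition if the rank of $Dc$ increases by at most one near $0$. After the partial results in [8, 12], Mascarenhas [14] proved this by reducing the constraints to a canonical form, and his article is our starting point. Andreani, Haeser, da Rosa and Silveira [1] recently weakened its constraint qualification and found new sufficient conditions for the strong condition. Haeser and Ramos [13] characterize the weakest second order qualifications for general constraints. Our aim is different: we list the configurations of first and second derivatives that cause failure.

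The reduction to planes does not follow from convex duality alone. Duality relates our question to cones generated by matrices of rank one, studied by Blekherman, Sinn and Velasco [9] and by Argue, Kılınç-Karzan and Wang [4]. For such cones the first obstruction can have arbitrarily high rank [9]. Accordingly, Theorem 1 becomes false if the error bound is replaced by Guignard's condition, as we show at the end of Section 5. The condition on pairs in Theorem 2 is a known sufficient condition for the exactness of semidefinite relaxations [4, 5]. The main content of that theorem is its necessity.

Section 2 states the underlying theorem about quadratic forms. Section 3 proves it for cones with at most two facets. Section 4 treats the other cones and derives the canonical form, and Section 5 returns to problem (1). Lemmas 1 to 5 are proved in the appendix.

## 2 Polytopes of quadratic forms

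Let $P$ be the convex hull of finitely many quadratic forms and let $K$ be a polyhedral cone. In Sections 2 to 4 we restrict everything to the span of $K$, which we call $\mathbb R^n$. With $\langle Q,X\rangle=\operatorname{tr}QX$, put

$$\varphi(x)=\max_{Q\in P}Q(x),\qquad \Phi(X)=\max_{Q\in P}\langle Q,X\rangle .$$

A form attaining the maximum is *tight* at $x$, or at $X$.

We say that $P$ is *exact on $K$* if, for every form $A$ with $A+\varphi\ge0$ on $K$, there is $Q\in P$ with $A+Q\ge0$ on $K$. Yuan's Lemma says that segments are exact on $\mathbb R^n$.

Let $CP(K)$ be the closed convex cone of finite sums $X=\sum z_kz_k^T$ with $z_k\in K$. Let $\psi(X)$ be the infimum of $\sum\varphi(z_k)$ over these representations, so that $\psi\ge\Phi$. We say that $X$ *splits* if some representation has $\sum\varphi(z_k)=\Phi(X)$. In that case the $z_k$ span the range of $X$, and

$$\text{every form tight at }X\text{ is tight at every }z_k. \tag{4}$$

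The first lemma is a standard separation argument.

**Lemma 1 (Duality).** *The infimum defining $\psi$ is attained, and $\psi$ is convex and lower semicontinuous. The polytope $P$ is exact on $K$ if and only if every matrix in $CP(K)$ splits.*

Triangles and corners of $P$ are defined as in Definition 3, with the elements of $P$ in place of the forms $Q_\nu$. We say that $P$ *passes the planar test* on $K$ if it has neither.

**Lemma 2 (Matrices of rank two).** *The polytope $P$ passes the planar test on $K$ if and only if every matrix of rank at most two in $CP(K)$ splits.*

**Theorem 3 (The Planar Test).** *A polytope of quadratic forms is exact on a polyhedral cone if and only if it passes the planar test on that cone.*

Necessity follows from the two lemmas, and the next two sections prove sufficiency. Exactness, splitting and the planar test are unchanged if we add a fixed form to all elements of $P$. The planar test also passes from $K$ to $K\cap W$ for every subspace $W$.

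## 3 Cones with at most two facets

Let $x\neq0$ be an interior point of $K$ with $\varphi(x)=0$, and let $F$ be the face of $P$ tight at $x$. Choose a complement $U$ of $\mathbb Rx$. Each $Q\in F$ has the form

$$Q(tx+y)=2t\,b_Q(y)+G_Q(y),\qquad y\in U,$$

where the linear form $b_Q$ represents half the gradient of $Q$ at $x$. Define

$$B=\{b_Q:Q\in F\},\qquad P_b=\{G_Q:Q\in F,\ b_Q=b\},\qquad \eta(b,y)=\max_{G\in P_b}G(y).$$

A positive semidefinite matrix near $xx^T$ can be written as $zz^T+\sum_{k=1}^ny_ky_k^T$, with $z$ near $x$ and the $y_k$ small. It is the average of the $2n$ matrices $(z\pm\sqrt n\,y_k)(z\pm\sqrt n\,y_k)^T$, so it belongs to $CP(K)$. Its tight forms lie in $F$.

Hence, for $u\in U$, a positive semidefinite $Y$ with range in $U$, and small $\varepsilon>0$, the matrix $X_\varepsilon=(x+\varepsilon u)(x+\varepsilon u)^T+\varepsilon Y$ is in $CP(K)$ and

$$\Phi(X_\varepsilon)=\varepsilon\max_{Q\in F}\big[2b_Q(u)+\langle G_Q,Y\rangle+\varepsilon G_Q(u)\big]. \tag{5}$$

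Linear programming duality gives

$$\inf_{u\in U}\ \max_{Q\in F}\big[2b_Q(u)+\langle G_Q,Y\rangle\big]=\max_{G\in P_0}\langle G,Y\rangle. \tag{6}$$

The infimum is attained if $P_0\ne\emptyset$, and is $-\infty$ otherwise.

The central step of the proof is in dimension three, where the planar test severely restricts $F$.

**Lemma 3 (Polygons of gradients).** *Suppose that $n=3$, that $P$ passes the planar test on $K$, and that $B$ has dimension two. Then:*

*(a) There is a continuous odd map $z:U\setminus\{0\}\to(K\cup-K)\setminus\{0\}$ such that two different forms of $P$ are tight at each point $z(y)$.*

*(b) For every $b\in B$ the polytope $P_b$ is exact on $U$.*

We now prove Theorem 3 when $K$ has at most two facets, by induction on $n$. The use of rank two perturbations of $xx^T$ is in the spirit of Burer and Monteiro [11], and induction by projection from a point also appears in [9].

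Lemmas 1 and 2 cover $n\le2$. Let $n\ge3$ and let $X$ be interior to $CP(K)$. Choose a representation attaining $\psi(X)$. One of its vectors, $x\neq 0$, is interior to $K$. This is clear if there are no facets. Otherwise write $K=\{\ell_1\ge0,\ \ell_2\ge0\}$, possibly with $\ell_1=\ell_2$, and use $\langle\ell_1\ell_2,X\rangle>0$.

Let $-A$ be a subgradient of the homogeneous convex function $\psi$ at $X$. After replacing $P$ by $A+P$ we have

$$\psi(X)=0,\qquad \varphi\ge0\text{ on }K,\qquad \varphi(x)=0 .$$

It suffices to find a positive semidefinite form in $P_0$. The corresponding $Q\in F$ is then positive semidefinite, so $\Phi(X)\ge0=\psi(X)$. Thus $\psi=\Phi$ in the interior of $CP(K)$. Lower semicontinuity extends this to all of $CP(K)$, and Lemma 1 applies.

By Lemma 2, $\Phi\ge0$ on the matrices of rank at most two in $CP(K)$. Taking $Y=yy^T$ in (5) and (6), we find that $P_0\ne\emptyset$ and $\eta(0,y)\ge0$ for all $y$. There are three cases.

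*The case $n=3$ and $\dim B=2$.* Lemma 3(b) gives the required form.

*The case $n=3$ and $\dim B\le1$.* Since $0\in B$, some $w\ne0$ in $U$ is annihilated by all of $B$. Fix $u\in U$ and a positive definite $Y$ on $U$. For small $\varepsilon$ we can choose $s$ so that $u'=\varepsilon u+sw$ satisfies $u'^TY^{-1}u'=\varepsilon$. Then $\varepsilon Y-u'u'^T$ is positive semidefinite of rank one. The matrix

$$X'=(x+u')(x+u')^T+\varepsilon Y-u'u'^T$$

has rank two and tends to $xx^T$. Therefore

$$0\le\Phi(X')=\varepsilon\max_{Q\in F}\big[2b_Q(u)+\langle G_Q,Y\rangle\big].$$

By (6), $\max_{P_0}\langle G,Y\rangle\ge0$ for all positive definite $Y$. The minimax theorem gives a positive semidefinite $G\in P_0$.

*The case $n\ge4$.* Sections of $K$ have at most two facets, so by induction every matrix of rank at most three in $CP(K)$ splits. Let $\Phi_0$ and $\psi_0$ be the functions associated with $P_0$ on $U$. Take a positive semidefinite $Y$ of rank at most two, and $u$ attaining (6).

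The matrix $X_\varepsilon$ splits, with vectors $z_k=t_kx+y_k$. We have $\sum y_ky_k^T=\varepsilon Y+\varepsilon^2uu^T$ and $\eta(0,y_k)\le\varphi(z_k)$. Hence

$$\psi_0(Y+\varepsilon uu^T)\le\varepsilon^{-1}\Phi(X_\varepsilon)=\Phi_0(Y)+O(\varepsilon).$$

By lower semicontinuity $Y$ splits for $P_0$. So $P_0$ passes the planar test on $U$, and it is exact by induction. Since $\eta(0,\cdot)\ge0$, it contains a positive semidefinite form. $\square$

## 4 The canonical form

In this section $K$ has at least three facets, defined by linear forms $\ell_i\ge0$. The following theorem completes the proof of Theorem 3.

**Theorem 4 (Three or More Facets).** *The following are equivalent:*

*(i) $P$ is exact on $K$.*

*(ii) $P$ passes the planar test on $K$.*

*(iii) On $K$ we have $\varphi=G+\sum_{j=1}^s\max\{H_j,0\}$, with forms as in Theorem 2 for $C=K$.*

We use two lemmas.

**Lemma 4 (Boundary values).** *Any three of the $\ell_i$ are linearly independent. If $P$ has no corner in $K$, then:*

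*(a) For any two facets, some form in $P$ is tight on nonempty relatively open subsets of both.*

*(b) The function $\varphi$ agrees on $\partial K$ with a quadratic form.*

*(c) If $\varphi=0$ on $\partial K$, every $Q\in P$ vanishing on $\ker\ell_i$ equals $\ell_im$, with $m$ linear and $m\le0$ on $K$.*

**Lemma 5 (Regular zeros).** *Let $Z$ be a finite set spanning $\mathbb R^n$, and suppose that the space $L$ of forms vanishing on $Z$ has dimension two. Then some $z\in Z$ satisfies $Hz\ne0$ for all nonzero $H\in L$.*

We also use a consequence of connectedness. If a closed convex cone $K'$ contains no line, then

$$\text{there is no continuous odd map from }\mathbb R^2\setminus\{0\}\text{ to }(K'\cup-K')\setminus\{0\}. \tag{7}$$

We know that (i) implies (ii). Assume (ii). Subtracting the form given by Lemma 4(b), we may suppose that $\varphi=0$ on $\partial K$. We prove (iii), with $G=0$, in four steps.

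*Step 1: $\varphi\ge0$ on $K$.* Suppose that $\varphi$ is negative at an interior point. Restrict to a three dimensional subspace through this point on which $\ell_1,\ell_2,\ell_3$ are independent. For this step, then, $K$ is the cone over a polygon and $0\notin P$. By Lemma 3(a) and (7),

$$\text{at each interior point, the gradients of the tight forms lie on a line.} \tag{8}$$

Let $\ell$ define a side of the polygon. Let $M$ be the polytope of linear forms $m$ with $\ell m\in P$, and put $\sigma=\max_{m\in M}m$. By Lemma 4(a) and (c), and since $0\notin P$, the function $\sigma$ vanishes on all the other sides and is negative in the interior.

Suppose that different forms $m,m'\in M$ attain $\sigma$ at an interior point $z$. Choose $d$ on the side $\ell=0$ such that $m(d)\ne m'(d)$ and every vertex of $P$ vanishing at $d$ vanishes on $\ker\ell$. This excludes only finitely many directions. For small $\varepsilon$, both $\ell m$ and $\ell m'$ are tight at $dd^T+\varepsilon zz^T$, and this matrix splits. The zeros of $\ell(m-m')$ in $\operatorname{span}(d,z)$ are the multiples of $d$ and of $z$. So, by (4), both forms are tight at $z$. Their gradients there differ by $\ell(z)(m-m')$.

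Call *creases* the segments separating the regions on which $\sigma$ is linear. By (8), the forms attaining $\sigma$ at an interior point lie on a line, so a crease cannot end in the interior. Again by (8), creases belonging to two different sides cannot cross.

Let $v$ be a vertex of the polygon not on the side $\ell=0$. The function $\sigma$ vanishes on both sides at $v$ and is negative between them, so a crease enters the interior from $v$. Along this crease $\sigma$ is linear, zero at $v$ and negative afterwards. Its other end is therefore in the relative interior of the side $\ell=0$.

Now take consecutive vertices $v_0,v_1,v_2,v_3$, with $v_0=v_3$ if there are only three. There is a crease from $v_1$ to the open side $v_2v_3$, and one from $v_2$ to the open side $v_0v_1$. They cross, which is a contradiction.

*Step 2: extension to $\mathbb R^n$.* Some vertex $Q$ of $P$ agrees with $\varphi$ on an open subset of $K$ whose closure contains a relatively open piece of a facet. Lemma 4(c) gives $Q\le0$ on $K$, and Step 1 then gives $Q=0$. Thus $0\in P$.

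Let $P'$ be the convex hull of $0$ and the vertices of $P$ that are positive somewhere in $K$. Its function $\Phi'$ agrees with $\Phi$ on $CP(K)$.

Let $Q$ be one of these vertices. Since $Q\le0$ on $\partial K$, the set $\{Q>0\}\cap K$ is open and closed in $\{Q>0\}$. So $\{Q>0\}$ is disconnected, and its two opposite components lie in $K$ and $-K$. The form $Q$ is indefinite, because a nonzero positive semidefinite form cannot vanish on $\partial K$. Hence $\{Q\ge0\}$ is the closure of $\{Q>0\}$. It follows that

$$\text{every nonzero form in }P'\text{ is negative outside }K\cup-K. \tag{9}$$

Suppose that $P'$ has a triangle in $\mathbb R^n$, with vectors $d,e$. One of its forms $Q$ is nonzero, and $Q(d)+Q(e)\ge0$. Replacing $(d,e)$ by $(d\cos\theta+e\sin\theta,\ e\cos\theta-d\sin\theta)$ preserves $dd^T+ee^T$, and for some $\theta$ it makes $Q(d)=Q(e)$. By (9), after changes of sign we obtain a triangle of $P$ in $K$. So $P'$ passes the planar test on $\mathbb R^n$, and by Section 3 it is exact there.

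In the next two steps tightness refers to $P'$.

*Step 3: at every point $z$ the gradients of the tight forms lie on a line.* If $z\in K\cap-K$, a tight form $Q$ has $Q(z)=0$, and $Q(z+tw)\le0$ for all $w\in\partial K$ and $t\in\mathbb R$. Hence $Qz=0$.

Suppose that the claim fails at some other $z$. The subspace $K\cap-K$ has codimension at least three. So, for a generic three dimensional subspace $W$ containing $z$, the cone $K\cap W$ contains no line and the restricted gradients are still not collinear. Apply Lemma 3(a) to $P'$ on the whole space $W$. By (9), the resulting map takes its values in $(K\cup-K)\cap W$, contrary to (7).

*Step 4: the formula.* No face of $P'$ of dimension two or more is tight at a positive definite matrix. Otherwise some two dimensional face, with direction space $L$, would be tight on a relatively open set of positive definite matrices in $L^\perp$. Splitting finitely many of them gives a finite set $Z$ that spans $\mathbb R^n$, on which the face is tight, and such that the matrices $zz^T$ span $L^\perp$. Lemma 5 then contradicts Step 3.

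Let $H_1,\dots,H_s$ be the differences of the endpoints of those edges of $P'$ that are tight at some positive definite matrix. Each $H_j$ annihilates such a matrix, so it is indefinite. Among the positive definite matrices of $H_j^\perp$, those at which the $j$th edge is tight form an open and closed set. So the edge is tight at all of them and, by continuity, at all positive semidefinite matrices in $H_j^\perp$.

Two different edges are never tight at the same positive definite matrix. Thus $H_i^\perp\cap H_j^\perp$ contains no positive definite matrix for $i\ne j$. By separation, $H_i$ and $H_j$ have a nonzero semidefinite combination.

Let $O$ be the set of positive semidefinite matrices at which only $0$ is tight. It is convex and avoids every $H_j^\perp$. By (9) it contains $zz^T$ for all $z\notin K\cup-K$, and it has interior points. Choose the signs so that every $H_j$ is negative on $O$. The function

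$$\Phi'(X)-\sum_j\max\{\langle H_j,X\rangle,0\}$$

is locally linear on the positive definite cone and vanishes on $O$. It therefore vanishes on the positive semidefinite cone, which proves (iii).

*Proof that (iii) implies (i).* Let $\Phi''$ be the function associated with the polytope $P''=G+\sum_j[0,H_j]$. The polytopes $P$ and $P''$ have the same $\varphi$ on $K$, and hence the same $\psi$. We first show that $\Phi''=\psi$.

By the rotations used in Step 2 (see [15]), a positive semidefinite $X\in H_j^\perp$ is a sum $\sum z_kz_k^T$ with $H_j(z_k)=0$. We may take $z_k\in K$. Every other $H_i$ has constant sign, possibly with zeros, on the positive semidefinite matrices of $H_j^\perp$. So $X$ splits for $P''$.

Now consider the cone of matrices in $CP(K)$ at which a given vertex of $P''$ is tight. An extreme ray of this cone either lies in some $H_j^\perp$, and then it splits, or is an extreme ray of $CP(K)$. In both cases it has rank one. Hence $\Phi''=\psi$.

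It remains to show that $\Phi\ge\Phi''$. A form that agrees with $\varphi$ on an open set belongs to $P$, and this settles the case $s=0$. Let $s\ge1$, and let $R$ be the vertex of $P''$ tight at a generic positive definite matrix. Moving this matrix towards $H_1^\perp$, we see that $R$ is also tight at a positive definite matrix in some $H_j^\perp$. That matrix lies in no other $H_i^\perp$.

The set $K\cup-K$ contains no hyperplane, since $\ell_1,\ell_2,\ell_3$ would be pairwise dependent on it. So $H_j$ has rank at least three, and its real zeros are Zariski dense in an irreducible quadric. We can therefore choose a zero $z$ in the interior of $K$ with $H_jz\ne0$ and $H_i(z)\neq0$ for all $i\ne j$. Near $z$ the form $H_j$ takes both signs, while the other $H_i$ keep the signs they have on $H_j^\perp$. Thus $R=\varphi$ on an open set, and $R\in P$. It follows that $\Phi\ge\Phi''=\psi$, and Lemma 1 gives (i). $\square$

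## 5 Proofs of the main theorems

The next lemma is classical (see [10]). We include the argument to show where the error bound enters.

**Lemma 6 (Conditions with many multipliers).** *Assume the error bound and let $a=\nabla f(0)$.*

*(a) If $\Lambda(a)\neq\emptyset$, then $\varphi(d)=\max_{\Lambda(a)}Q_\nu(d)$ is finite on $C(a)$.*

*(b) If $0$ is a local minimizer, then $\Lambda(a)\ne\emptyset$ and $\nabla^2f(0)+\varphi\ge0$ on $C(a)$.*

*(c) If $\Lambda(a)\neq\emptyset$ and $\nabla^2f(0)+\varphi>0$ on $C(a)\setminus\{0\}$, then $0$ is a local minimizer.*

**Proof.** Let $Dh(0)d=0$ and $Dg(0)d\le0$. For the constraints with $\nabla c_i(0)^Td=0$, consider the linear system in $u$ which requires

$$\nabla c_i(0)^Tu+d^T\nabla^2c_i(0)d$$

to vanish for equalities and to be nonpositive for inequalities.

For $t>0$ the point $td$ violates the constraints by $O(t^2)$. So there are feasible points $td+t^2u_t/2$ with $u_t$ bounded, and a limit point of the $u_t$ solves the system. Conversely, every solution $u$ gives feasible points $td+t^2u/2+o(t^2)$.

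For $d\in C(a)$, linear programming duality shows that the minimum of $a^Tu$ over the solutions is $\varphi(d)$. This proves (a). At a local minimizer the feasible points above give $a^Td\ge0$, so $\Lambda(a)\ne\emptyset$ by Farkas' Lemma. For $d\in C(a)$ they give $a^Tu+d^T\nabla^2f(0)d\ge0$, which proves (b).

For (c), suppose that feasible points $x_k\to0$ have $f(x_k)<f(0)$. A limit point $d$ of $x_k/\|x_k\|$ lies in $C(a)$. Expanding the Lagrangian gives $(\nabla^2f(0)+Q_\nu)(d)\le0$ for every multiplier, a contradiction. $\square$

**Proof of Theorems 1 and 2.** Write $\Lambda(a)$ as the sum of a polytope $\Lambda_0$ and its recession cone, and let $P=\{Q_\nu:\nu\in\Lambda_0\}$. By Lemma 6(a), every recession direction $\rho$ has $Q_\rho\le0$ on $C(a)$. So $P$ and $\Lambda(a)$ give the same maxima on $CP(K)$.

We claim that one multiplier suffices on $K$ exactly when $P$ is exact on $K$. If $P$ is exact, apply Lemma 6(b) and take $A=\nabla^2f(0)$.

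If $P$ is not exact, choose $A$ such that $A+\varphi\ge0$ on $K$ but no $A+Q$ with $Q\in P$ is nonnegative on $K$. By compactness this remains true after adding a small positive multiple of the identity to $A$. If $K=S$, also add a large multiple of $\|Dc(0)x\|^2$, which does not change $A$ on $S$. Then $A+\varphi>0$ on $C(a)\setminus\{0\}$. By Lemma 6(c), $0$ is a local minimizer for $f(x)=a^Tx+A(x)/2$. No multiplier in $\Lambda_0$ works for this $f$, and recession directions only decrease $Q_\nu$ on $K$. This proves the claim.

Theorem 2 now follows from Theorem 4. For Theorem 1, note that $P$ and $\Lambda(a)$ have the same corners, and that a triangle of $P$ is one of $\Lambda(a)$. So if $\Lambda(a)$ has neither, $P$ is exact by Theorem 3.

Conversely, let $P$ be exact. Then there are no corners, and each matrix $dd^T+ee^T$ with $d,e\in K$ splits. Statement (4) holds for all the maximizers in $\Lambda(a)$. The differences of their forms vanish on a spanning set of $\operatorname{span}(d,e)$, so they are proportional there, and there is no triangle. $\square$

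**Proof of Corollary 1.** Given $d,e,u$ and $J$, put $a=-\sum_{i\in J}\nabla c_i(0)$. For $\nu\in\Lambda(a)$,

$$Q_\nu(d)+Q_\nu(e)=a^Tu+\sum_i\nu_is_i .$$

So the maximizers are the multipliers supported in $J$. Their differences span the space $N_J$ of linear relations among the gradients indexed by $J$.

For $\rho\in N_J$ we have $Q_\rho(e)=-Q_\rho(d)$. Hence the difference of the two ranks in (3) is the dimension of the space of restrictions of these $Q_\rho$ to $\operatorname{span}(d,e)$. If (3) fails, there is therefore a triangle.

Conversely, given a triangle in $S$ for some $a$, linear programming duality provides $u$ as in the statement such that all maximizers are supported in $J$. Then (3) fails. Theorem 1 and Lemma 6(b) finish the proof. $\square$

Corollary 1 contains the conjecture of [2]. Suppose that the rank of $Dc$ increases by at most one near $0$. Following [14], take as coordinates a maximal set of constraints with independent gradients, and restrict the other constraints to the subspace where these vanish. The restricted map has derivative zero at $0$ and rank at most one nearby. By the lemma on Hessians in [14], its Hessians at $0$ are multiples of one matrix. So the forms $Q_\rho$ with $Dc(0)^T\rho=0$ are proportional on $S$, and (3) holds.

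Condition (3) also allows the rank to increase by any amount. For the constraints $-z\le0$ and $w_0w_i-z\le0$, $i=1,\dots,k$, it increases by $k$. All differences of the forms $Q_\nu$ have the factor $w_0$. If they spanned two dimensions on a plane, their restrictions would include the nonzero form $w_0^2$, which does not annihilate $dd^T+ee^T$. So there is no triangle.

Finally, Guignard's condition cannot replace the error bound. Consider, with indices modulo five,

$$\text{minimize }\sum_{i=1}^5(x_i^2-2x_ix_{i+1})\quad\text{subject to}\quad x_ix_{i+2}=0,\quad i=1,\dots,5 .$$

The feasible set consists of five coordinate planes that span $\mathbb R^5$, so Guignard's condition holds. On each plane the objective is $(x_i-x_{i+1})^2$, so $0$ is a minimizer. A positive semidefinite Hessian of the Lagrangian would annihilate the five sums of consecutive coordinate vectors. These span $\mathbb R^5$, while the diagonal of the Hessian is nonzero. So no multiplier works.

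Yet there is no triangle. Maximizers exist only if the plane vectors $v_i=(d_i,e_i)$ satisfy $v_i\perp v_{i+2}$. These relations form an odd cycle, so some $v_i$ is zero. The relations between nonzero vectors then form a connected path. Hence all the products $x_ix_{i+2}$ are proportional on $\operatorname{span}(d,e)$.

## A Linear Algebra

**Proof of Lemma 1.** Let $D$ be the cone generated by $(0,1)$ and the points $(zz^T,\varphi(z))$ with $z\in K$ and $\|z\|=1$. The generating set is compact and its convex hull avoids the origin, so $D$ is closed. Thus $D$ is the epigraph of $\psi$, which proves the first assertion.

Suppose that every matrix splits and that $A+\varphi\ge0$ on $K$. Then $\langle A,X\rangle+\Phi(X)\ge0$ on $CP(K)$. The minimax theorem, applied to $P$ and the matrices of trace one in $CP(K)$, gives the required $Q$.

If $X$ does not split, separate $(X,\Phi(X))$ from $D$. We obtain $A$ and $t\ge0$ with $A+t\varphi\ge0$ on $K$ and $\langle A,X\rangle+t\Phi(X)<0$. Since $X\in CP(K)$ we have $t>0$, and $A/t$ shows that $P$ is not exact. $\square$

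**Proof of Lemma 2.** Suppose that $X=dd^T+ee^T$ has rank two and splits. By (4), differences of tight forms vanish at two independent vectors of $\operatorname{span}(d,e)$, so they are proportional on that plane. This excludes triangles. If $K\cap\operatorname{span}(d,e)=\operatorname{cone}(d,e)$, every representation of $X$ uses only multiples of $d$ and $e$. So (4) also excludes corners.

Conversely, assume the planar test, and let $V$ be a plane spanned by $K\cap V$. If $K\cap V$ is a plane or a half plane, then $CP(K\cap V)$ is the whole positive semidefinite cone of $V$. If $K\cap V=\operatorname{cone}(d,e)$, it is the part with $X_{12}\ge0$ in the basis $d,e$. By Cholesky's factorization, each of its matrices has a representation with two vectors.

For $Q\in P$, consider the closed pointed cone of matrices in $CP(K\cap V)$ at which $Q$ is tight. It suffices to show that no $X$ of rank two is extreme in this cone.

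If $X$ is on the boundary of $CP(K\cap V)$, then $K\cap V=\operatorname{cone}(d,e)$ and $X=\alpha dd^T+\beta ee^T$. As there is no corner, $X$ splits into these two terms, and it is not extreme.

If $X$ is interior, the differences of its tight forms span at most one dimension on $V$. They annihilate some symmetric matrix $\Delta$ on $V$ that is not proportional to $X$. Then $Q$ is tight at $X\pm\varepsilon\Delta$, and again $X$ is not extreme. $\square$

**Proof of Lemma 3.** The proof has three parts.

*The function $\eta$ is affine in $b$.* Fix $y\ne0$. The function $\eta(\cdot,y)$ is concave and piecewise affine on $B$. Its regions are polygons whose vertices are among the points $b_Q$, with $Q$ a vertex of $F$. Suppose that it equals $\alpha-2b(u)$ on one region. Choose $b_0$ interior to this region and on no segment joining two of these points. The function

$$u'\mapsto\max_{Q\in F}\big[2b_Q(u')+G_Q(y)+\varepsilon G_Q(u')\big]-2b_0(u')$$

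has a strict minimum at $u$ when $\varepsilon=0$. Hence it has local minimizers $u_\varepsilon\to u$ as $\varepsilon\to0$.

Pass to a sequence along which the set of maximizing vertices is constant. In the limit, the first order condition puts $b_0$ in the convex hull of their points $b_Q$. So three of these vertices have affinely independent $b_Q$.

By (5), these three forms are tight at $(x+\varepsilon u_\varepsilon)(x+\varepsilon u_\varepsilon)^T+\varepsilon yy^T$. This matrix splits, so their differences are linearly dependent on $\operatorname{span}(x+\varepsilon u_\varepsilon,y)$, and in the limit on $\operatorname{span}(x,y)$. Thus some combination $2t\beta+\Gamma$ of the differences has $\beta\ne0$ and $\beta(y)=\Gamma(y)=0$. Tightness gives, in the limit, $2\beta(u)+\Gamma(y)=0$. So $\beta(u)=0$, and $u$ is a multiple of $y$.

If two regions share an edge $[b,b']$, the difference of their gradients is therefore a nonzero multiple of $y$, and $(b-b')(y)=0$. Hence, outside finitely many lines of $U$, there is only one region. By continuity,

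$$\eta(b,y)=\eta_0(y)-2\zeta(y)\,b(y)\qquad\text{for all }b\in B\text{ and }y\neq0, \tag{10}$$

for suitable functions $\eta_0$ and $\zeta$. Near any $y\ne0$ we can choose $b,b'$ so that $2\zeta=(\eta(b,\cdot)-\eta(b',\cdot))/(b'-b)$. This shows that $\zeta$ is odd and continuous, and has one sided directional derivatives. Put $z(y)=\zeta(y)x+y$.

*The functions $\eta(v,\cdot)$ at the vertices $v$ of $B$.* Remove finitely many lines from $U$, so that on each remaining sector every $\eta(v,\cdot)$ is a single form $G_v\in P_v$. Fix such a sector. By (10), the products of $\zeta$ with two independent linear forms are quadratic there. So on this sector $\zeta$ is a linear form $\tau$, and $\eta_0$ is a quadratic form $G$. Consequently $F$ contains the forms

$$Q_v(tx+w)=2\big(t-\tau(w)\big)\,v(w)+G(w).$$

Write $\hat w=\tau(w)x+w$. By (10), $Q(\hat w)\le G(w)$ for $Q\in F$ and $w$ in the sector. Choose $y$ in the sector, normal to no edge of $B$, such that a vertex $Q$ of $F$ has $Q(\hat y)=G(y)$ only if $Q(\hat w)=G(w)$ identically. This excludes finitely many directions.

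Let $[v,v']$ be an edge of $B$ with outer normal $r\in U$. For $X=(x+\varepsilon\hat r)(x+\varepsilon\hat r)^T+\varepsilon\hat y\hat y^T$ and $Q\in F$,

$$\varepsilon^{-1}\langle Q,X\rangle=2b_Q(r)+Q(\hat y)+\varepsilon Q(\hat r).$$

The vertices maximizing the sum of the first two terms have $b_Q\in[v,v']$ and $Q(\hat y)=G(y)$. They all have the same third term. So $Q_v$ and $Q_{v'}$ are tight at $X$ for small $\varepsilon$.

The matrix $X$ splits, and the zeros of $Q_v-Q_{v'}$ in its range are the multiples of $x+\varepsilon\hat r$ and of $\hat y$. Hence $z(y)=\hat y$ lies in $K\cup-K$, and both forms are tight at both vectors. This proves (a) for a dense set of $y$. It follows for all $y$ by continuity, because only finitely many forms $Q_v$ occur.

Tightness of $Q_v$ at $x+\varepsilon\hat r$ also gives $G_v(r)=\eta(v,r)$. Thus the forms $G_v$ from all the sectors agree at the normals of both edges at $v$. If $v'$ and $v''$ are the neighbors of $v$, these forms differ by multiples of $p_v=(v-v')(v-v'')$. Therefore

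$$\eta(v,\cdot)=\bar G_v+\gamma_v|p_v|,\qquad\text{with }\gamma_v\ge0\text{ and }\bar G_v\pm\gamma_vp_v\in P_v . \tag{11}$$

*Exactness of $P_b$.* Let $\gamma_v>0$ and let $r$ be normal to an edge at $v$. Fix $w$ not parallel to $r$, and let $\delta(b)$ be the jump at $s=0$ of the derivative of $s\mapsto\eta(b,r+sw)$. Then $\delta\ge0$ on $B$ and $\delta(v)>0$. By (10), $\delta(b)$ is an affine function of the number $b(r)$. So $\delta(b)>0$ whenever $b(r)$ is strictly between its extreme values on $B$.

By (11), a vertex with $\delta>0$ lies on an edge normal to $r$, where $b(r)$ is extreme. It follows that all vertices of $B$ lie on the two supporting lines normal to $r$. So $B$ has three vertices, or it has four and two of its edges are normal to $r$. In either case at most three directions $\pm r$ arise. Up to scalars, the forms $p_v$ with $\gamma_v>0$ are therefore products of two out of three fixed, pairwise independent, linear forms.

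Write $b=\sum\beta_vv$ as a convex combination of vertices, and let

$$R=\sum_v\beta_v\,[\bar G_v-\gamma_vp_v,\ \bar G_v+\gamma_vp_v]\subset P_b .$$

By (10) and (11), the pointwise maximum of the forms in $R$ is $\eta(b,\cdot)$. It thus suffices to show that $R$ is exact.

The direction space of the face of $R$ tight at $Y$ is spanned by the forms $\beta_v\gamma_vp_v$ that annihilate $Y$. If two of them are not proportional, they share a linear factor, and their span contains its square. They cannot then both annihilate a positive definite $Y$. So $R$ has no triangle, and Lemmas 1 and 2 give (b). $\square$

**Proof of Lemma 4.** A linear relation among three of the $\ell_i$ would make one of them redundant, or would force $K$ to have empty interior. So any three are independent.

Let $d$ and $e$ be in the relative interiors of the facets $i\ne j$. The signs of $\ell_i$ and $\ell_j$ show that $K\cap\operatorname{span}(d,e)=\operatorname{cone}(d,e)$, so some vertex of $P$ is tight at both. Take nonempty relatively open subsets $O_i$ and $O_j$ of these interiors. Then $O_i\times O_j$ is covered by finitely many closed sets, one for each vertex of $P$. One of them has interior, so some vertex is tight on open subsets of both $O_i$ and $O_j$. This proves (a).

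Call a form on $\ker\ell_i$ a *piece* of facet $i$ if it equals $\varphi$ on a nonempty open subset of that facet. By the argument just given, any piece of facet $i$ and any piece of facet $j$ agree on $\ker\ell_i\cap\ker\ell_j$. So two pieces of facet $i$ differ by a multiple of $\ell_j\ell_k$, where $j$ and $k$ are two other facets. This product is positive inside facet $i$, and each piece is maximal on an open set. So the multiple is zero, and each facet has a single piece $q_i$.

Suppose that a form $q$ restricts to $q_i$ for all $i<k$. On $\ker\ell_k$, the form $q_k-q$ vanishes on $k-1$ distinct hyperplanes. It is zero if $k>3$, and is divisible by $\ell_1\cdots\ell_{k-1}$ otherwise. Adding to $q$ a form divisible by this product, we make it restrict to $q_k$ as well. Induction gives (b).

In (c), the inequality $\ell_im\le\varphi=0$ gives $m\le0$ on the facets other than $i$. Choose $w$ with $\ell_i(w)=0$, $\ell_j(w)=1$ and $\ell_k(w)=-1$. The line in direction $w$ through an interior point leaves $K$, at both ends, through facets other than $i$. So $m\le0$ at that point. $\square$

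**Proof of Lemma 5.** Suppose that every $z\in Z$ is in the kernel of a nonzero element of $L$. Let $N$ be the common kernel of $L$, and let $V_1,\dots,V_s$ be the different kernels arising from the points of $Z\setminus N$. They contain $N$ and together span $\mathbb R^n$, so $s\ge2$.

For $i\ne j$, the spaces $V_i$ and $V_j$ are orthogonal for two independent elements of $L$, and hence for all of $L$. If $\sum w_i\in N$ with $w_i\in V_i$, then each $w_i$ is orthogonal to every $V_j$, and so lies in $N$. Thus $\mathbb R^n/N$ is the direct sum of the spaces $V_i/N$, and $L$ has a nonzero restriction to each of them.

Take such restrictions to the first two summands, each extended by zero on the other summands. Take also the product of nonzero linear forms supported on the first and on the second summand. These are three independent forms vanishing on $Z$, which contradicts $\dim L=2$. $\square$
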